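# Covariance Adaptation Gives the Optimal Rate in Nonsmooth Black-Box Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box multi-objective problems are often solved by averaging each objective under a Gaussian search distribution. For nonconvex objectives, Ye et al. (2024) prove the rate $O(T^{-1/2})$ for the squared Pareto stationarity measure of this smoothed problem. They assume smooth objectives and eigenvalue bounds on random Hessian estimates. We give a method that needs neither assumption and attains $\tilde O(1/T)$ after $T$ function queries, with polynomial dependence on the dimension. For nonsmooth objectives, the best earlier rate we know for a smoothed gradient is $O(T^{-2/3})$. We also prove two lower bounds. No algorithm improves the exponent of $1/T$ in all dimensions. A fixed isotropic covariance cannot beat the exponent $2/3$, even in logarithmic dimension.

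## 1 Introduction

Many learning tasks require balancing several losses that can be evaluated but not differentiated. They lead to the multi-objective optimization (MOO) problem

$$\min_{x\in\mathbb R^d}F(x):=(F_1(x),\dots,F_m(x)),\tag{1}$$

where a query at $x$ returns the exact vector $F(x)$.

The ASMG method of Ye et al. (2024) adapts the mean and covariance of a Gaussian search distribution. Their nonconvex result, Theorem 4.6, yields a Gaussian whose weighted smoothed gradient has norm at most $\epsilon$ after $O(\epsilon^{-4})$ queries. That analysis gains nothing from adapting the covariance. A fixed Gaussian already gives $\epsilon^{-4}$ (Nesterov & Spokoiny, 2017), and a fixed smoothing with variance reduction gives $\epsilon^{-3}$ (Chen et al., 2023).

This paper makes three contributions. (i) We reach the criterion of Ye et al. with $\tilde O(d^3\epsilon^{-2})$ queries for objectives that are merely Lipschitz. (ii) We show that the exponent 2 is optimal, whatever dependence on $d$ is allowed. (iii) We show that a fixed isotropic covariance needs $\tilde\Omega(\epsilon^{-3})$ queries in dimension $O(\log(1/\epsilon))$. There, adaptation saves a factor of nearly $1/\epsilon$.

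**Notation and Symbols.** $\|\cdot\|$ is the Euclidean or operator norm, $\Lambda_m$ is the probability simplex in $\mathbb R^m$, and $a_+=\max(a,0)$. The letter $z$ denotes a standard Gaussian vector. Tildes on $O$ and $\Omega$ hide logarithmic factors.

## 2 Background

### 2.1 Gaussian Smoothed Multi-Objective Optimization

For $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$, let $J_i(\theta)=\mathbb E F_i(\mu+\Sigma^{1/2}z)$. For $\lambda\in\Lambda_m$, define

$$\mathcal G(\lambda,\theta)=\Big\|\sum_{i=1}^m\lambda_i\nabla_\mu J_i(\theta)\Big\|.$$

Given a largest smoothing scale $\sigma$, the task is to find $\lambda$ and $\theta$ with $\Sigma\preceq\sigma^2I$ and $\mathcal G(\lambda,\theta)\le\epsilon$.

### 2.2 The Guarantee for ASMG

ASMG computes weights $\tilde\lambda^t$ from a quadratic program and averages them:

$$\lambda^t=(1-\gamma_t)\lambda^{t-1}+\gamma_t\tilde\lambda^t.\tag{2}$$

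Theorem 4.6 of Ye et al. assumes that the $J_i$ are bounded, Lipschitz and smooth over all $\Sigma\succeq0$. Taking $\Sigma=0$ shows that the $F_i$ have these properties too. It further assumes that the sampled covariance gradients satisfy $\xi I\preceq\hat G_i\preceq bI$ with $\xi>0$, which keeps $\Sigma_t\preceq\Sigma_0$. With $\gamma_t=O(1/T)$, the average of $\mathbb E\,\mathcal G(\lambda^t,\theta_t)^2$ over $T$ iterations is $O(T^{-1/2})$.

## 3 Methodology

Let the objectives be $H$-Lipschitz. After replacing $F(x)$ by $F(\sigma x)/(H\sigma)$, we may take $H=\sigma=1$.

### 3.1 A Regularized Smoothed Problem

The method decreases

$$\Phi=\lambda^\top J(\mu,\Sigma)+\tau\mathcal B(\Sigma),\qquad \mathcal B(\Sigma)=-\tfrac12\log\det\big(4\Sigma(I-\Sigma)\big)\ge0,$$

over $0\prec\Sigma\prec I$. Write

$$f=\lambda^\top F,\qquad A=\Sigma^{1/2},\qquad D=\Sigma(I-\Sigma)^{-1}.$$

For a baseline $b$, put $Y(z)=f(\mu+Az)-b$ and $\psi(h)=\mathbb EY(h+z)$.

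Two observations motivate the design. Here we ignore powers of $d$ and logarithms.

First, let $b$ be the lowest value in a batch. If the mean of $f$ is far above $b$, restarting at the best sample lowers $\Phi$. Otherwise $Y$ is essentially nonnegative with mean $O(\epsilon)$, so its variance is $O(\epsilon)$. A batch of size $1/\epsilon$ then suffices in place of $1/\epsilon^2$.

Second, such a batch controls only $\nabla\psi=A\nabla_\mu(\lambda^\top J)$, which says little along short axes of the Gaussian. However, stationarity of $\Phi$ in $\Sigma$ reads $\nabla^2\psi+\tau D=\tau I$. The remaining problem is therefore locally strongly convex and well conditioned. Logarithmically many batches of size $1/\epsilon^2$ solve it.

### 3.2 Update Formulations

Let $p$ be the allowed failure probability, $\Delta$ the gap in Assumption 4.1 below, and $C_0$ a large absolute constant. Set

$$\ell=\Big\lceil C_0\log\frac{d(2+\Delta)}{\epsilon p}\Big\rceil,\quad \eta=\frac\epsilon\ell,\quad r=\frac1{d\ell^4},\quad\tau=\frac\eta r,\quad W=\tau d\ell=\epsilon d^2\ell^4,$$

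$$N=\lceil d^3\ell^{11}/\epsilon\rceil,\qquad N'=\lceil d\ell^4/\epsilon^2\rceil,\qquad K=\lfloor2\Delta\ell^2/\epsilon\rfloor+1.$$

With the likelihood ratio $w_h(z)=e^{\langle h,z\rangle-\|h\|^2/2}$, one batch estimates $\nabla\psi(h)$ and $\nabla^2\psi(h)$ for all small $h$:

$$\hat g(h)=\frac1N\sum_{j=1}^NY(z_j)\min\{w_h(z_j),3\}\,(z_j-h),$$

$$\hat G(h)=\frac1N\sum_{j=1}^NY(z_j)\min\{w_h(z_j),3\}\big((z_j-h)(z_j-h)^\top-I\big).$$

Let $P_k$ project onto the eigenvectors of $A$ with eigenvalue at most $2^{-k}$. Let $\hat q_k(h)$ be the average of $N'$ fresh copies of

$$\tfrac12\big(Y(h+z)-Y(h+z-2P_kz)\big)P_kz.\tag{3}$$

**Algorithm 1.** Start from $\lambda^0$ and $\theta_0=(\mu_0,I/2)$. For rounds $t=1,\dots,K$:

1. *Weights.* Update $\lambda$ by (2), where $\tilde\lambda^t\in\Lambda_m$ is any function of the past. Form $f,A,D$.
2. *Sampling.* Query $N$ points from $\mathcal N(\mu,\Sigma)$. Let $x^*$ have the lowest value $b$ of $f$. Draw fresh $z_1,\dots,z_N$ and query the $Y(z_j)$.
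3. *Restart.* If $\frac1N\sum_j|Y(z_j)|>7W$, set $(\mu,\Sigma)\leftarrow(x^*,\frac{\epsilon^2}{4d}I)$ and end the round.
4. *Mean steps.* Set $h=0$ and repeat the following up to $d\ell^3$ times. Minimize $\langle\hat g(h),u\rangle+\frac12u^\top\hat G(h)u$ over $\|u\|\le r$. If the minimum exceeds $-\eta r$, go to step 5, and otherwise set $h\leftarrow h+u$. If all steps are accepted, set $\mu\leftarrow\mu+Ah$ and end the round.
5. *Covariance step.* Let $q$ be an eigenvalue of largest modulus of $\hat G(h)+\tau D-\tau I$, with unit eigenvector $v$. If $|q|>\tau/10$, set $\mu\leftarrow\mu+Ah$ and $\Sigma\leftarrow A(I-r\,\mathrm{sign}(q)vv^\top)A$, and end the round.
6. *Refinement.* Set $h_0=h$. For $k=0,\dots,\ell-1$, set
$$h_{k+1}=h_k-\hat q_k(h_k)/\tau-P_kD(h_k-h_0).$$
Return $\lambda$ and $(\mu+Ah_\ell,\Sigma)$.

If step 6 is never reached, return the current state.

## 4 Convergence Analysis

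The proofs are in Appendix B.

**Assumption 4.1.** Each $F_i$ is $H$-Lipschitz, $\theta_0=(\mu_0,\sigma^2I/2)$, and one of the following holds.

(a) $|F_i|\le B$ for all $i$, $\gamma_t\in[0,1]$, $\sum_t\gamma_t\le\Gamma$, and $\Delta=2B(1+\Gamma)$.

(b) The weights $\lambda$ are fixed, and $\lambda^\top J(\theta_0)-\inf\lambda^\top F\le\Delta$.

The setting of Section 2.2 satisfies (a) with $\Gamma=O(1)$. The next proposition relates the criterion to problem (1) without smoothness.

**Proposition 4.2.** *Suppose $0\prec\Sigma\preceq\sigma^2I$ and $\mathcal G(\lambda,\theta)\le\epsilon\le H$. Let $\delta=\sigma(\sqrt d+\sqrt{2\log(2H/\epsilon)})$. Then $\|\sum_i\lambda_ig_i\|\le3\epsilon$ for some $g_i$ in the closed convex hull of the gradients of $F_i$ within distance $\delta$ of $\mu$.*

Thus $\mu$ is approximately Pareto stationary in the sense of Goldstein.

### 4.1 Non-Convex, Non-Smooth Cases

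**Theorem 4.3.** *Let Assumption 4.1 hold, $0<\epsilon\le H$ and $0<p\le1/2$. Algorithm 1 makes*

$$\tilde O\left(\frac{d^3H}{\epsilon}\Big(1+\frac{\Delta}{\sigma\epsilon}\Big)+\frac{dH^2}{\epsilon^2}\right)$$

*queries and returns $\lambda\in\Lambda_m$ and $\theta$ with $0\prec\Sigma\prec\sigma^2I$. With probability at least $1-p$, $\mathcal G(\lambda,\theta)\le\epsilon$. Consequently, a budget of $T$ queries gives*

$$\mathbb E\Big\|\sum_{i=1}^m\lambda_i\nabla_\mu J_i(\theta)\Big\|^2=\tilde O\left(\frac{d^3H(H+\Delta/\sigma)}{T}\right).\tag{4}$$

The bound contains no smoothness constant, and nothing is assumed about the random estimates. Unlike ASMG, the method uses a full covariance matrix, and the guarantee concerns its output instead of an average over iterates. The query count includes every sample in every batch.

### 4.2 Lower Bounds

Both lower bounds take $F_1=\dots=F_m=f$ and allow arbitrary adaptive randomized queries.

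**Theorem 4.4.** *For each $d\ge2$ there is $c_d>0$ with the following property. Suppose an algorithm makes $T\ge2$ queries and returns $\theta$ with $0\prec\Sigma\preceq I$. Then for some 1-Lipschitz $f$ with $|f|\le1$,*

$$\mathbb E\|\nabla_\mu J(\theta)\|^2\ge c_d\,T^{-1-2/d}(\log T)^{-4}.$$

So (4) cannot be replaced by $C(d)T^{-a}$ for any fixed $a>1$.

**Theorem 4.5.** *There is an absolute constant $C$ such that, for all small $\epsilon$, the following holds in some dimension $d\le C\log(1/\epsilon)$. Consider the functions $f$ whose Lipschitz constant and gap $f(0)-\inf f$ are at most $\log^C(1/\epsilon)$. Any algorithm that, for each such $f$, finds $\mu$ with $\|\nabla_\mu J(\mu,I)\|\le\epsilon$ with probability at least $1/2$ needs $\epsilon^{-3}/\log^C(1/\epsilon)$ queries.*

On the same class, Theorem 4.3 uses $\tilde O(\epsilon^{-2})$ queries by choosing $\Sigma\preceq I$ adaptively.

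## 5 Related Works

For smooth objectives, the rate $1/T$ is classical, with a constant that grows with the smoothness parameter (Nesterov & Spokoiny, 2017). For Lipschitz objectives, the same paper needs $O(\epsilon^{-4})$ queries to make a Gaussian-smoothed gradient small. Chen et al. (2023) obtain $O(\epsilon^{-3})$ for smoothing over a fixed ball. Their dependence on $d$ is milder than ours. At matching smoothing radii, Theorem 4.3 improves on their bound once $\epsilon/H$ is below roughly $d^{-2}$.

Goldstein stationarity allows an arbitrary mixture of nearby gradients and does not supply a stationary Gaussian. For that criterion, Kornowski & Shamir (2024) use $O(d\delta^{-1}\epsilon^{-3})$ values, and Davis et al. (2022) use $\tilde O(d\delta^{-1}\epsilon^{-2})$ values and gradients. Kornowski (2026) proves an $\epsilon^{-3}$ lower bound for zero-respecting first-order methods in dimension polynomial in $1/\epsilon$. Recent analyses of evolution strategies treat convex quadratics (Kimura & Akimoto, 2026) and nondegenerate local minima (Gissler, 2026).

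Several of our ingredients are borrowed. Gaussian updates in whitened coordinates come from natural evolution strategies (Wierstra et al., 2014). The link between inverse covariance and averaged Hessian is familiar from variational inference (Opper & Archambeau, 2009). Reusing a Gaussian batch through likelihood ratios follows Carmon et al. (2023), and the accounting for moving weights follows Ye et al. Theorem 4.4 is a multiscale version of the random-bump argument of Bakhvalov (1959). Theorem 4.5 combines a hidden path, as in Bubeck & Mikulincer (2020), with noise that delays each stage, as in Arjevani et al. (2023).

## 6 Conclusion

With an adaptive covariance, the squared stationarity measure of the Gaussian smoothed problem decays as $\tilde O(1/T)$ for Lipschitz objectives, and this exponent is optimal. The best dependence on $d$ remains open. Like the theorem it improves, our result does not assert that all objectives decrease simultaneously. The constants are not tuned, and we report no experiments.

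# Appendix

## A Technical Lemmas

We use two standard inequalities (see Vershynin, 2018).

- *Gaussian concentration.* An $L$-Lipschitz function of $z$ deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2L^2)}$.
- *Bernstein's inequality.* An average of $N$ i.i.d. variables bounded by $M$, with second moment at most $V$, is within $O(\sqrt{Va/N}+Ma/N)$ of its mean except with probability $2e^{-a}$. For variables of subexponential norm $M$, this holds with $V=M^2$.

In Lemmas A.1–A.3, $H=\sigma=1$ and $O(\cdot)$ hides absolute constants. We take $C_0$ so large that $\ell$ exceeds any required constant and every monomial in $d,\ell,1/\epsilon,1/p,2+\Delta$ that occurs is at most $e^{\ell/20}$. A quantity is *negligible* if it is at most such a monomial times $e^{-\ell/4}$. Expectations of $Y$ are over $z$, with $b$ fixed. The lemmas are proved in Appendix C.

**Lemma A.1.** *In each round, conditionally on the past, the following hold with probability at least $1-e^{-\ell/2}$.*

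*(a) $|\mathbb EY|\le\ell/2$.*

*(b) If the round restarts, then $\mathbb EY\ge2W$.*

*(c) Otherwise $\mathbb E|Y|\le16W$, and for all $\|h\|\le1/\ell$, both $\|\hat g(h)-\nabla\psi(h)\|$ and $\|\hat G(h)-\nabla^2\psi(h)\|$ are at most $\eta/100$.*

**Lemma A.2.** *Suppose $|\mathbb EY|\le\ell/2$ and $\mathbb E|Y|\le16W$. For a unit vector $v$, let $\psi(h,s)$ be the mean of $Y$ under $\mathcal N(h,I+svv^\top)$. If $\|h\|\le2/\ell$ and $|s|\le r$, then*

$$\|\nabla^3\psi(h)\|+|\partial_s^2\psi(h,s)|=O\big(\tau/(r\ell)\big).$$

*Moreover, $\partial_s\psi(h,0)=\frac12v^\top\nabla^2\psi(h)v$.*

**Lemma A.3.** *For fixed $h$ and $k$, $\|\hat q_k(h)-P_k\nabla\psi(h)\|\le2^{1-k}\eta/5$ with probability at least $1-e^{-\ell/2}$.*

For the last lemma, fix a smooth probability density $\phi$ supported in the unit ball. Put $\phi_{\rho,\alpha}(x)=\rho\,\phi(x/\rho-\alpha)$.

**Lemma A.4.** *There are $\kappa,c,C>0$, depending only on $d$, with the following property. Let $n\ge2$, let $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $a=\|\Sigma\|^{1/2}$. For some power of two $\rho\in[a/(2^dn),a]$, at least $cn$ points $\alpha\in\kappa\mathbb Z^d$ satisfy*

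$$\|\rho\alpha-\mu\|\le Ca,\qquad\|\mathbb E\nabla\phi_{\rho,\alpha}(X)\|\ge cn^{-1-1/d}.$$

## B Proof of the Results in Section 4

### B.1 Proof of Proposition 4.2

Let $X\sim\mathcal N(\mu,\Sigma)$. Gaussian concentration gives $\Pr(\|X-\mu\|>\delta)\le\epsilon/H$. Take $g_i=\mathbb E[\nabla F_i(X)\mid\|X-\mu\|\le\delta]$. Since $\nabla_\mu J_i=\mathbb E\nabla F_i(X)$, we have $\|g_i-\nabla_\mu J_i\|\le2\epsilon$. ∎

### B.2 Proof of Theorem 4.3

The algorithm makes at most $2KN+2\ell N'$ queries, which is the stated bound after rescaling. With probability at least $1-(K+\ell)e^{-\ell/2}\ge1-p$, Lemmas A.1 and A.3 hold at every use. We work on this event, and first show that a round ending in step 3, 4 or 5 lowers $\Phi$ by at least $\eta/(2\ell)$ at that round's weights.

**Restarts.** The new mean of $f$ is at most $b+\epsilon/2$, and the new barrier is at most $d\ell/2$. So the new potential is at most $b+W$. The old one is at least $b+2W$ by Lemma A.1(b).

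**Mean steps.** Throughout step 4, $\|h\|\le d\ell^3r=1/\ell$. By Lemmas A.1(c) and A.2, an accepted step satisfies

$$\psi(h+u)-\psi(h)\le-\eta r+\frac{\eta r}{100}+\frac{\eta r^2}{200}+O\Big(\frac{\tau r^2}{\ell}\Big)\le-\frac{\eta r}2.$$

Hence $d\ell^3$ accepted steps lower $\Phi$ by at least $\eta/(2\ell)$.

**Covariance steps.** At step 5 the model exceeds $-\eta r=-\tau r^2$ on the whole ball $\|u\|\le r$. Averaging its values at $\pm u$ gives

$$\hat G(h)\succ-2\tau I.\tag{5}$$

Let $s=-r\,\mathrm{sign}(q)$ and $c=v^\top Dv$. If $s>0$, then $q<0$, and (5) gives $c<3$. Thus $sc<1$ in all cases, and the new covariance lies strictly between $0$ and $I$. This conclusion does not depend on the good event.

By the matrix determinant lemma, the barrier changes by

$$-\tfrac12\log(1+s)-\tfrac12\log(1-sc)\le\tfrac s2(\bar c-1)+O(r^2),\qquad\bar c=\min(c,4).$$

Here we used that $c>4$ forces $s<0$. By (5), the number $\bar q=v^\top\hat G(h)v+\tau\bar c-\tau$ has the sign of $q$, and $|\bar q|>\tau/10$. Lemmas A.1(c) and A.2 bound the change in $\Phi$ by

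$$\frac{s\bar q}2+\frac{r\eta}{200}+O\Big(\frac{\tau r}\ell\Big)\le-\frac\eta{40}.$$

Earlier mean steps in the round only lowered $\Phi$.

**Termination.** Under Assumption 4.1(a), $\Phi$ starts at most $B$, stays at least $-B$, and rises by at most $2B\gamma_t$ at each weight update. Under either alternative, the decreases therefore total at most $\Delta$. Since $K\eta/(2\ell)>\Delta$, step 6 is reached.

**Refinement.** At step 6, $\|\hat G(h_0)+\tau D-\tau I\|\le\tau/10$. Together with $D\succ0$ and (5), this gives $\hat G(h_0)\preceq1.1\tau I$ and $D\preceq3.1I$. Evaluating the model at a step of length $r$ against $\hat g(h_0)$ gives $\|\hat g(h_0)\|\le1.55\eta$. Define

$$\Psi(h)=\psi(h)+\tfrac\tau2(h-h_0)^\top D(h-h_0).$$

Lemmas A.1(c) and A.2 imply

$$\|\nabla\Psi(h_0)\|\le2\eta,\qquad\|\nabla^2\Psi(h)-\tau I\|\le\tau/4\quad\text{for }\|h-h_0\|\le5r.\tag{6}$$

Put $\eta_k=2^{1-k}\eta$. We prove by induction that $\|P_k\nabla\Psi(h_k)\|\le\eta_k$, which holds for $k=0$. By Lemma A.3,

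$$h_{k+1}-h_k=-\big(P_k\nabla\Psi(h_k)+e_k\big)/\tau,\qquad e_k=P_ke_k,\quad\|e_k\|\le\eta_k/5.$$

This step has length at most $1.2\eta_k/\tau$. These lengths sum to at most $4.8r$, so (6) applies along the path. It gives

$$\|P_k\nabla\Psi(h_{k+1})\|\le\|e_k\|+\tfrac\tau4\|h_{k+1}-h_k\|\le\eta_k/2.$$

Since $P_{k+1}\preceq P_k$, the induction is complete.

The total displacement from $h_k$ onward is at most $2.4\eta_k/\tau$. Hence, for all $k<\ell$,

$$\|P_k\nabla\Psi(h_\ell)\|\le\eta_k+1.25\cdot2.4\,\eta_k=4\eta_k.\tag{7}$$

Next, $P_\ell=0$. Indeed, suppose $Av=av$ with $\|v\|=1$ and $a\le1/2$. Then $v^\top Dv\le1/3$, so (6) gives $\partial_v^2\psi(h_0)\ge\tau/3$. On the other hand, $\partial_v^2\psi(h_0)=\mathbb E[\partial_vY(h_0+z)\langle v,z\rangle]\le a$. Thus $a\ge\tau/3>2^{-\ell}$.

Split the spectrum of $A$ into the intervals $(2^{-k-1},2^{-k}]$. By (7),

$$\|A^{-1}\nabla\Psi(h_\ell)\|^2\le\sum_{k<\ell}4^{k+1}(4\eta_k)^2=256\,\ell\eta^2.$$

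Finally, $\|A^{-1}D\|=\|A(I+D)\|\le4.1$. The output therefore satisfies

$$\mathcal G=\|A^{-1}\nabla\psi(h_\ell)\|\le16\sqrt\ell\,\eta+4.1\tau\cdot5r\le\epsilon.$$

Since $\mathcal G\le H$ always, the choice $p=\epsilon^2/(2H^2)$ gives $\mathbb E\mathcal G^2\le2\epsilon^2$. Solving the query bound for $\epsilon$ proves (4). ∎

### B.3 Proof of Theorem 4.4

Here constants depend only on $d$. Let $n=\lceil C_2T\log T\rceil$. Let $\mathcal A$ consist of the pairs $(\rho,\alpha)$, with $\rho$ a power of two and $\alpha\in\kappa\mathbb Z^d$, for which

$$2\rho\le\mathrm{dist}(\rho\alpha,\mathbb Z^d)\le C_1n\rho.$$

If $x$ lies in the support of such a bump, then $\rho\le\mathrm{dist}(x,\mathbb Z^d)\le(C_1n+1)\rho$. So every point lies in at most $C\log n$ supports. With independent uniform signs $\xi_{\rho,\alpha}$, put

$$g=\frac{c_1}{\log n}\sum_{\mathcal A}\xi_{\rho,\alpha}\phi_{\rho,\alpha},\qquad f(x)=\frac1{2d}\Big(g(x)+\sum_{k=1}^d\mathrm{dist}(x_k,2\mathbb Z)\Big).$$

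The sum defining $g$ is locally finite off $\mathbb Z^d$ and tends to zero at $\mathbb Z^d$. For small $c_1$, $g$ is therefore $\frac12$-Lipschitz. Hence $f$ is 1-Lipschitz and $|f|\le1$.

At each query, reveal the signs of all bumps whose support contains the query point. Given the random seed and this information, the output is fixed and the remaining signs are independent and uniform. Let $a=\|\Sigma\|^{1/2}\le1$ and $X\sim\mathcal N(\mu,\Sigma)$.

Suppose $\mathrm{dist}(\mu_k,\mathbb Z)>2a$ for some $k$. Then $X_k$ stays between two consecutive integers with probability at least $0.95$. This gives $|\partial_{\mu_k}J|\ge(0.9-0.5)/(2d)$.

Otherwise $\mathrm{dist}(\mu,\mathbb Z^d)\le2\sqrt d\,a$. For large $C_1$, the $cn$ bumps of Lemma A.4 satisfy the upper condition defining $\mathcal A$. Only boundedly many integer points are nearby, so at most $C$ of these bumps fail the lower condition. At most $CT\log n$ have been revealed. For large $C_2$, at least $cn/2$ remain. Conditioning on all other signs and averaging over these gives

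$$\mathbb E\|\nabla_\mu J\|^2\ge c'n\cdot n^{-2-2/d}(\log n)^{-2}\ge c_dT^{-1-2/d}(\log T)^{-4}.$$

Thus the bound holds on average over the signs, and so for some choice of them. ∎

### B.4 Proof of Theorem 4.5

Symbols in this subsection are local. Let $\ell=\lceil C_0\log(1/\epsilon)\rceil$, $d=\ell+1$ and $n=\lceil1/\epsilon\rceil$. Write points as $y=(t,x)\in\mathbb R\times\mathbb R^\ell$.

**Step 1: a hidden path.** Draw independent uniform unit vectors $u_1,\dots,u_n\in\mathbb R^\ell$, and let $t_j=1000j$. Let $\pi$ be the continuous path with $\pi(0)=0$, with $\pi'=u_j/4$ on $[t_j+4,t_{j+1}]$ for $1\le j\le n$, and with $\pi'=0$ elsewhere. Put $p_j=\pi(t_j)$, $\varrho=\|x-\pi(t)\|$ and $M=10t_{n+1}$. Define

$$q_0=(\|x\|-t)_+,\qquad q_j=\max\{0,\ \|x-p_j\|-(t-t_j),\ t-t_j-44\}\quad(1\le j\le n),$$

$$g_j=t-2t_j+3+Mq_j,\qquad g=|t-t_{n+1}|-t_{n+1}+\varrho+M(\varrho-2)_+,$$

and let $s=\min\{g,g_0,\dots,g_n\}$. The piece $g$ is a trench along the path, and $g_j$ makes the trench shallow where it turns toward $u_j$.

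The function $s$ is $O(n)$-Lipschitz, $s(0)=0$ and $s\ge-t_{n+1}$. Also $g_j\ge3-t$ for all $j$. From $\|\pi(t)\|\le t_+/4$ we get $q_0\le(q_j-3t_j/4)_+$, and $q_0\le(\varrho-3t/4)_+$ for $t\ge0$. Comparing each piece with $g_0$ then gives

$$s=g_j,\ j\ge1\ \Longrightarrow\ q_j\le\tfrac12,\qquad\quad s=g,\ t\ge t_1\ \Longrightarrow\ \varrho\le\tfrac52.\tag{8}$$

Call $y$ *terminal* if $\varrho\le1$ and $t\ge t_{n+1}-1$. We claim that every nonterminal $y$ has a vector $v$ with $\|v\|\le5$ and $\partial_vs\le-3/4$ almost everywhere within distance $0.01$ of $y$.

If $\varrho(y)\le1$, then $s=-t+\varrho$ on this ball, and $v=(1,0)$ works.

If $\varrho(y)>1$, take $v=(-1,-4w)$, where $w$ is the direction of $x-\pi(t)$ at $y$. On the ball this direction changes by less than $1^\circ$. So $\partial_v\varrho\le-3$ and $\partial_vg\le-2$. Now consider a point of the ball where $s=g_j$ and $\|x-p_j\|\ge t-t_j$.

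- If $t\ge t_j$, then $\|\pi(t)-p_j\|\le\|x-p_j\|/4$.
- If $t<t_j$, then $\|\pi(t)-p_j\|\le1/8\le\varrho/4$. This follows from (8) for $j\ge1$ and is trivial for $j=0$.

In both cases $x-p_j$ is within $16^\circ$ of $w$, so $\|x-p_j\|-(t-t_j)$ decreases along $v$. The other entries of $q_j$ do not increase. Thus $\partial_vg_j\le-1$ almost everywhere on $\{s=g_j\}$ in the ball, which proves the claim.

**Step 2: dependence on $u_j$.** Define the cones

$$\mathcal C_i=\{y:\langle x-p_i,u_i\rangle>\|x-p_i\|/2\}.$$

Every point within distance 1 of a terminal point lies in $\mathcal C_n$. For $1\le j\le n$, let $s_j$ equal $\min\{g,g_0,\dots,g_j\}$ for $t\le t_j+4$ and $\min\{g_0,\dots,g_j\}$ otherwise. It depends only on $u_1,\dots,u_{j-1}$.

We claim that if $y\notin\bigcup_{i\ge j}\mathcal C_i$, then on the unit ball around $y$,

$$0\le s_j-s\le91\cdot\mathbf 1\{|t-t_j|\le45\},\tag{9}$$

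where $t$ is the first coordinate of $y$. Let $y'=(t',x')$ in this ball have $s<s_j$. By (8), there are three cases.

- $s=g_{i+1}$ with $i\ge j$. Then $\|x-p_{i+1}\|\le46$. Since $p_{i+1}=p_i+249u_i$, we get $y\in\mathcal C_i$, which is excluded.
- $s=g$ and $t'\ge t_j+44$. Then $\|x-\pi(t')\|\le3.5$. For some $i\in[j,n]$, either $\pi(t')=p_i+au_i$ with $a\ge10$, or $\|\pi(t')-p_{i+1}\|\le10$. Again $y\in\mathcal C_i$.
- $s=g$ and $t_j+4<t'<t_j+44$. Then $q_j(y')=0$, so $s_j-s\le g_j-g\le91$.

**Step 3: the objective.** Let $S(y)=20\epsilon\ell^2s(y/\ell^2)$, which is $O(1)$-Lipschitz. Put $\bar S(y)=\mathbb E[S(y+z)\mid\|z\|\le\ell]$. At each point $\alpha$ of the grid $\ell^{-1}\mathbb Z^d$, prescribe the value $\bar S(\alpha)+\zeta_\alpha$. Here the $\zeta_\alpha$ are independent standard normal variables clipped to $[-\ell,\ell]$.

Let $f=\sum_\alpha(\bar S(\alpha)+\zeta_\alpha)\varphi(\cdot-\alpha)$ be the linear interpolant on the Kuhn triangulation, which splits each cube according to the order of its coordinates. The translates of $\varphi\ge0$ sum to one, $\int\varphi=\ell^{-d}$, and $\varphi$ is supported in the unit ball. Each partial derivative of $f$ is a difference quotient along a grid edge. Hence the Lipschitz constant and gap of $f$ are $O(\ell^3)$.

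A query depends on at most $d+1$ grid values. We let the algorithm read grid values directly, and we append a read at the grid point nearest its output $\mu$. Suppose it makes at most $Q=nQ_0/2$ reads, where $Q_0=\lfloor\epsilon^{-2}\ell^{-5}\rfloor$.

We first bound the noise in $\nabla_\mu J(\mu,I)$. The coefficient of each $\zeta_\alpha$ has norm at most $\ell^{-d}$, and these norms sum to at most $\sqrt d$. The values read contribute at most $Q\ell^{1-d}$. The unread values contribute a conditional second moment of at most $\ell^{-d}\sqrt d$. So the noise contributes less than $\epsilon$ with probability at least $0.99$.

For the noiseless part we may subtract a constant so that $S(\mu)=0$. Let $\nu_c$ be the density of $\mathcal N(0,cI)$. Replacing $\bar S$ by $S*\nu_1$ changes the interpolant uniformly by $o(\epsilon)$, and hence changes the smoothed gradient by $o(\epsilon)$. Completing the square gives

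$$\ell^{-d}\sum_\alpha\nu_1(\alpha-y)\nu_1(y'-\alpha)=\nu_2(y'-y)\,\vartheta\Big(\frac{y+y'}2\Big),\qquad\vartheta(c)=\ell^{-d}\sum_\alpha\nu_{1/2}(\alpha-c).$$

By Poisson summation, $\vartheta-1$ and $\nabla\vartheta$ are uniformly $O(e^{-\ell^2})$. The noiseless gradient is therefore

$$\mathbb E\nabla S(\mu-U+\sqrt2z)+o(\epsilon),$$

where $U$ has density $\ell^d\varphi$. The displacement is at most $\ell^2/100$ except with probability $o(\epsilon)$. By Step 1, this gradient has norm at least $2\epsilon$ unless $\mu/\ell^2$ is terminal. So, except with probability $0.01$, success forces the final read to lie in $\ell^2\mathcal C_n$.

**Step 4: counting reads.** Call a read at $\alpha$ *$j$-deep* if $\alpha/\ell^2\in\bigcup_{i\ge j}\mathcal C_i$. Say it is *in slab $j$* if the first coordinate of $\alpha/\ell^2$ is within 45 of $t_j$. Let $E_j$ be the event that a $j$-deep read occurs after at most $Q_0$ reads in slab $j$.

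Compare the true run with the run in which $s_j$ replaces $s$. Stop both just before the answer to the first $j$-deep read or to read number $Q_0+1$ in slab $j$. Removing the clipping changes either law by $o(1)$ in total variation. For fixed $u_1,\dots,u_n$, (9) and the chain rule then bound their Kullback–Leibler divergence by $O(Q_0\epsilon^2\ell^4)=O(1/\ell)$.

In the comparison run, the reads are independent of $u_j,\dots,u_n$. The spherical cap $\{u:\langle u,e\rangle>1/2\}$, for a unit vector $e$, has measure at most $e^{-\ell/8}$. By Pinsker's inequality,

$$\Pr(E_j)\le Qne^{-\ell/8}+o(1)\le0.01.$$

The slabs are disjoint, so at most $n/2$ of them receive more than $Q_0$ reads. A read in $\ell^2\mathcal C_n$ is $j$-deep for every $j$, and so forces at least $n/2$ of the events $E_j$. By Markov's inequality this has probability at most $0.02$.

The success probability is thus at most $0.03$. Hence $\Omega(Q/d)=\Omega(\epsilon^{-3}\ell^{-6})$ queries are necessary. ∎

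## C Proof of Technical Lemmas

Below, $\mathrm{He}_k$ is the $k$th probabilists' Hermite polynomial.

### C.1 Proof of Lemma A.1

The function $z\mapsto f(\mu+Az)$ is 1-Lipschitz. Concentration for the first batch gives (a), except with probability $2Ne^{-\ell^2/8}$. Some sample falls at or below the $\ell/N$-quantile, except with probability $(1-\ell/N)^N\le e^{-\ell}$. In that case $\Pr(Y<0)\le\ell/N$. Fix a baseline $b$ with both properties.

Every fixed $L^k$ norm of $Y$ is $O(\ell)$. The set $\mathcal E=\{z:|Y|\le\ell,\ \|z\|^2\le4d\ell\}$ has probability at least $1-e^{-\ell}$. It contains the whole second batch, except with probability $Ne^{-\ell}$. Also, $\mathbb E(-Y)_+$ is at most $\ell^2/N$ plus a negligible term, hence at most $W$.

The variable $|Y|\mathbf 1_{\mathcal E}$ has second moment at most $\ell\,\mathbb E|Y|$. Bernstein's inequality with $a=\ell$ gives

$$\Big|\frac1N\sum_j|Y(z_j)|-\mathbb E|Y|\Big|\le\tfrac12\mathbb E|Y|+W.$$

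A restart therefore implies $\mathbb E|Y|>4W$, and so $\mathbb EY=\mathbb E|Y|-2\mathbb E(-Y)_+\ge2W$. No restart implies $\mathbb E|Y|\le16W$.

Assume now that $\mathbb E|Y|\le16W$, a condition that does not involve the second batch. For unit $v$, $\|h\|\le1/\ell$ and $k\in\{1,2\}$,

$$\partial_v^k\psi(h)=\mathbb E\big[Y\,w_h\,\mathrm{He}_k(\langle v,z-h\rangle)\big].$$

Let $U=Y\mathbf 1_{\mathcal E}\min\{w_h,3\}\,\mathrm{He}_k(\langle v,z-h\rangle)$. Since $\Pr(w_h>3)\le e^{-\ell^2/2}$, Cauchy–Schwarz shows that $\mathbb EU-\partial_v^k\psi(h)$ is negligible. We have $|U|=O(d\ell^2)$. Using $Y^2\le\ell|Y|$ on $\mathcal E$ and splitting at $|\langle v,z\rangle|=\sqrt\ell$ gives $\mathbb EU^2=O(W\ell^3)$.

As a function of $(h,v)$, $U$ has Lipschitz constant polynomial in $d\ell$. It suffices to control an $e^{-\ell}$-net, which has $e^{O(d\ell)}$ points. Bernstein's inequality and a union bound give, except with probability $e^{-\ell}$, the uniform error

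$$O\big(\sqrt{Wd\ell^4/N}+d^2\ell^3/N\big)=O(\epsilon\ell^{-3/2})\le\eta/100.$$

The failure probabilities sum to at most $e^{-\ell/2}$. ∎

### C.2 Proof of Lemma A.2

The density of $\mathcal N(h,I+svv^\top)$ relative to $\mathcal N(0,I)$ is

$$\omega=w_h\,(1+s)^{-1/2}\exp\Big(\frac{s\langle v,z-h\rangle^2}{2(1+s)}\Big).$$

Differentiating the mean in direction $v$ gives

$$\partial_v^k\psi(h,s)=(1+s)^{-k/2}\,\mathbb E\Big[Y\,\omega\,\mathrm{He}_k\Big(\frac{\langle v,z-h\rangle}{\sqrt{1+s}}\Big)\Big].$$

Let $k\le4$. Where $|\langle h,z\rangle|\le1$ and $|\langle v,z\rangle|\le\sqrt\ell$, the factor multiplying $Y$ is $O(\ell^2)$. The complement has probability at most $4e^{-\ell/2}$. Its contribution is negligible by Hölder's inequality, because $\|Y\|_{L^8}=O(\ell)$ and the other factors have bounded $L^8$ norms. Thus

$$|\partial_v^k\psi(h,s)|=O(W\ell^2)=O(\tau/(r\ell)).$$

Polarization at $s=0$ bounds $\nabla^3\psi$. The heat equation $\partial_s\psi=\frac12\partial_v^2\psi$ gives the remaining claims. ∎

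### C.3 Proof of Lemma A.3

By reflection symmetry, (3) has mean $\mathbb E[Y(h+z)P_kz]=P_k\nabla\psi(h)$. Given $(I-P_k)z$, its scalar factor is an odd, $2^{-k}$-Lipschitz function of $P_kz$. That factor is therefore subgaussian with norm $O(2^{-k})$, and each coordinate of (3) has subexponential norm $O(2^{-k})$. Bernstein's inequality in each coordinate gives total error

$$O\big(2^{-k}\sqrt{d\ell/N'}\big)=O(2^{-k}\epsilon\ell^{-3/2})\le2^{1-k}\eta/5,$$

except with probability $2de^{-\ell}$. ∎

### C.4 Proof of Lemma A.4

Constants depend only on $d$. Let $a=a_1\ge\dots\ge a_d$ be the eigenvalues of $\Sigma^{1/2}$. Put $b_i=\max(1,a_i/\rho)$ and $V=\prod_ib_i$, and take the largest power of two $\rho$ with $V\ge n$. Then

$$V\le2^dn,\qquad 1<b_1=a/\rho\le V,\qquad b_d\le V^{1/d}.$$

The function $u(\alpha)=\mathbb E\phi(X/\rho-\alpha)$ is a probability density, and $\mathbb E\nabla\phi_{\rho,\alpha}(X)=-\nabla u(\alpha)$. We have

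$$\|\nabla^ku\|_\infty\le C/(Vb_d^k),\qquad k=1,2.\tag{10}$$

If $b_d=1$, this follows by differentiating $\phi$, since $X/\rho$ lies in any given unit ball with probability at most $C/V$. If $b_d>1$, it follows by differentiating the Gaussian density.

Use principal-axis coordinates $y$ centered at $\mu/\rho$, and let $Q_L=\{|y_i|\le Lb_i\text{ for all }i\}$. Choose $L=L(d)$ so that $\int_{Q_L}u\ge0.9$. Put

$$\chi(y)=y_d\prod_i\min\{1,(2-|y_i|/(Lb_i))_+\}.$$

Then $\partial_d\chi=1$ on $Q_L$ and $\partial_d\chi\ge-2$ almost everywhere, so $\int u\,\partial_d\chi\ge1/2$. The function $\chi$ is supported in $Q_{2L}$ and bounded by $2Lb_d$. Integration by parts gives

$$\int_{Q_{2L}}\|\nabla u\|\ge\frac1{4Lb_d}.$$

The box $Q_{2L}$ has volume $(4L)^dV$. By (10) with $k=1$, we get $\|\nabla u\|\ge c/(Vb_d)$ on a subset of volume at least $cV$. By (10) with $k=2$, half this bound holds within distance $\kappa\sqrt d$ of that subset if $\kappa$ is small. At least $cV$ points of $\kappa\mathbb Z^d$ lie there. They satisfy $\|\rho\alpha-\mu\|\le C\rho b_1=Ca$, and $Vb_d\le Cn^{1+1/d}$. ∎
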